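# Exact sample-size exponents for local depth-based classification of high-dimensional von Mises–Fisher mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Local depths are meant for multimodal classes, but it has not been known how many observations they need or how local they must be. We answer both questions, on the exponential scale, for the local cosine distance depth on $S^{q-1}$ as $q\to\infty$. Each of two equally likely classes is an equal mixture of exponentially many von Mises–Fisher components, with independent uniform mean directions and a common concentration proportional to $q$. We find the exact exponent of the sample size above which the risk of the local depth classifier tends to zero. Below it, every monotone rule based on the distances from the test point to the training points has limiting risk $1/2$. Whenever the number of components grows at a rate below the Bayes threshold, $1.35^q$ observations per component suffice. No bound of this form holds for the nearest neighbour rule, and every fixed locality level fails. We also find the exact exponent when monotonicity is dropped, and an explicit range in which a single locality level still attains it.

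## 1 Introduction

Directional data are observations on the unit sphere $S^{q-1}\subset\mathbb R^q$. Classical examples have $q=2$ or $3$ (Mardia and Jupp, 2000). Texts and compositions lead to much larger $q$, and to classes made of many subpopulations.

Distance-based depths (Pandolfo et al., 2018) remain computable in such dimensions and can be used in the Depth vs. Depth (DD) classifier of Li et al. (2012). A global depth, however, cannot describe several modes. Building on Paindaveine and Van Bever (2013), Gismondi et al. (2026) therefore introduced the local cosine distance depth (LCDD), which uses only the fraction $\beta$ of a class nearest to the point. In their simulations it improves on the global depth for multimodal classes, and the improvement disappears when dimension and noise are both high. Their consistency theorem keeps $q$ fixed and assumes that the Bayes rule is itself a DD-classifier at some level. This leaves open when the method works, which $\beta$ it needs, and whether the same distances could be used better.

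For nearest neighbour rules, sharp results are available for a fixed distribution (Hall et al., 2008; Samworth, 2012; Chaudhuri and Dasgupta, 2014). The closest model to ours is the latent source model of Chen et al. (2013), for which sufficient conditions for accurate voting are known; see also Chen and Shah (2018). The closest asymptotic regime is that of Biroli and Mézard (2024). They study kernel density estimators with $\log n$ proportional to the dimension, for densities with boundedly many components.

Here each class has $K\approx e^{bq}$ von Mises–Fisher components with uniformly random centres, and $n\approx e^{aq}$ training points. Let $r$ be the limiting cosine between an observation and its centre. The Bayes risk jumps from $0$ to $1/2$ at $b=-\frac12\log(1-r^2)$. For every smaller $b$ we compute three critical values of $a$:

- the value $a_{\rm D}$ for the LCDD classifier, which no monotone distance-based rule improves (Theorem 1);
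- the value $a_{\rm NN}$ for the nearest neighbour rule (Theorem 1);
- the value $a_{\rm P}$ for arbitrary functions of the local depths at all levels (Theorem 2).

As $b$ increases to the Bayes threshold, $a_{\rm NN}$ tends to infinity, while $a_{\rm D}-b$ tends to an explicit number between $0.143$ and $0.300$. In the same limit the largest usable level is $\beta\approx K^{-1}(3/4)^{q/2}$, whatever the concentration.

The component of the test point acts as a sparse signal among the distances, and our treatment of sampling noise follows sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004). Near the Bayes threshold the main obstacle is a different one, namely the random positions of the other centres. Our two main lower bounds rest on undetectable displacements of those centres.

Section 2 defines the classifiers and Section 3 studies the model. Section 4 treats the DD-classifier, Section 5 treats rules that use all the levels, and Section 6 concludes.

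## 2 Local depth and classification in the depth space

For a point $x$ and a sample $X_1,\dots,X_n$, call $T_i=\langle x,X_i\rangle$ the *similarities*. Let $M_k(T)$ be the sum of the $k$ largest entries of $T=(T_1,\dots,T_n)$.

**Definition 1** (Gismondi et al., 2026). The local cosine distance depth of $x$ at level $\beta=k/n$ is $2$ minus the mean cosine distance to the $k$ nearest sample points:
$$\mathrm{LCDD}^{(\beta)}(x)=1+M_k(T)/k .$$

This is an affine function of the squared distance to a measure of Chazal et al. (2011). The level $\beta=1$ gives the global cosine distance depth.

With one sample from each class, a *DD-classifier* chooses class 2 when $\mathrm{LCDD}_2^{(\beta)}(x)\ge s(\mathrm{LCDD}_1^{(\beta)}(x))$, where $s$ is a given increasing function. The *maximum depth classifier* takes $s$ to be the identity. For $k=1$ it is the nearest neighbour rule.

**Definition 2.** A *profile rule* chooses class 1 with probability $\phi(T^{(1)},T^{(2)})$. Here $T^{(y)}$ is the vector of similarities to the sample from class $y$, and $\phi$ is a nonrandom measurable function, invariant under permutations of each vector. The rule is *monotone* if $\phi$ is nondecreasing in $T^{(1)}$ and nonincreasing in $T^{(2)}$.

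The differences $M_k-M_{k-1}$ are the ordered similarities. Profile rules are therefore exactly the functions of the two local depths at all levels. They may depend on the parameters of the model below.

Monotonicity says that moving a training point towards $x$ never counts against its class. It holds for DD-classifiers based on the LCDD or on the arc, chord or cosine distance depth. It also holds for nearest neighbour votes with nonnegative weights that do not increase with rank, and for kernel rules whose kernel does not increase with distance.

## 3 Multimodal classes in high dimension

### 3.1 The model

Let $\mathrm{vMF}(\mu,\kappa)$ have density proportional to $e^{\kappa\langle\mu,x\rangle}$. Draw $2K$ independent uniform centres $\mu_{y,l}\in S^{q-1}$ and put
$$F_y=\frac1K\sum_{l=1}^K\mathrm{vMF}(\mu_{y,l},\kappa),\qquad y=1,2 .$$
We observe $n$ independent points from each $F_y$. The test point $X$ comes from $F_1$ or $F_2$ with equal probability. Throughout, $q\to\infty$ and
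$$\frac\kappa q\to\gamma=\frac r{1-r^2},\qquad \frac{\log K}q\to b,\qquad\frac{\log n}q\to a, \tag{M}$$
with $r\in(0,1)$ and $a,b\in(0,\infty)$ fixed. The risk $R(\phi)$ is the error probability given the centres and the training data. A rule *succeeds* if $\mathbb ER\to0$ and *fails* if $\mathbb ER\to1/2$.

We write $A\lesssim A'$ for $A\le e^{o(q)}A'$, and $A\approx A'$ if this holds in both directions. We write $A\ll A'$ if $A/A'$ is exponentially small in $q$. "With high probability" means with probability tending to one. Constants $C$ do not depend on $q$ or on the small parameter $\varepsilon$.

Put $I(t)=-\frac12\log(1-t^2)$. One coordinate of a uniform point has density $w(t)\propto e^{-(q-3)I(t)}$. For $Z\sim\mathrm{vMF}(\mu,\kappa)$ and $\langle x,\mu\rangle=u$, let $p(t|u)$ and $Q(t|u)$ be the density and the survival function of $\langle x,Z\rangle$.

By symmetry, suppose that $X$ comes from the first component of its class. Given $X$, its inner products with the centres are independent. All have density $w$, except the one with its own centre, $U^*$, whose density is proportional to $e^{\kappa u}w(u)$. Since $\gamma u-I(u)$ has its unique maximum at $r$, we have $\mathbb P(|U^*-r|>\varepsilon)\ll1$.

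The two similarity vectors are therefore independent, with the following laws.

- For the wrong class, draw independent $U_1,\dots,U_K$ from $w$, and then $n$ independent entries from $K^{-1}\sum_lp(\cdot|U_l)$. Call the result $T^0$. Each entry has marginal density $w$.
- For the true class, replace $U_1$ by $U^*$. Call the result $T^*$.

With tildes denoting independent copies,
$$\mathbb ER(\phi)=\tfrac12-\tfrac12\big\{\mathbb E\phi(T^*,\tilde T^0)-\mathbb E\phi(T^0,\tilde T^*)\big\}. \tag{1}$$
We shall also use the Hellinger bound on total variation. For densities $f,f'$ and any set $A$,
$$\mathrm{TV}(f^{\otimes n},f'^{\otimes n})^2\le n\int(\sqrt f-\sqrt{f'})^2\le n\int_A\frac{(f-f')^2}{f+f'}+n\int_{A^c}|f-f'| . \tag{2}$$

**Proposition 1** (Bayes threshold). *Under (M), the Bayes rule succeeds if $b<I(r)$ and fails if $b>I(r)$.*

*Proof.* These are the random coding and covering arguments of Shannon (1959) and Wyner (1975). If $b<I(r)$, choose $u<r$ with $I(u)>b$. With high probability $U^*>u$ and the other $2K-1$ inner products are below $u$. The nearest centre then has the right label.

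If $b>I(r)$, let $L(u)=e^{\kappa u}/\mathbb Ee^{\kappa U_1}$. At a uniform point, the density of $F_y$ relative to the uniform law is distributed as $K^{-1}\sum_lL(U_l)$. Truncating $L$ at $Ke^{-\varepsilon q}$ gives
$$\mathbb E\Big|K^{-1}\sum_lL(U_l)-1\Big|\le e^{-\varepsilon q/2}+2\,\mathbb P\{L(U^*)>Ke^{-\varepsilon q}\}.$$
For small $\varepsilon$ this tends to zero, because $q^{-1}\log L(U^*)\to I(r)$ in probability. Both classes are thus close to uniform in total variation. ∎

From now on, $b<I(r)$.

### 3.2 Rate functions and their properties

Let $\psi(z)=\max_{|v|<1}\{zv-I(v)\}$, so that $\psi'(z)=2z/(1+\sqrt{1+4z^2})$. Define
$$\Lambda(t,u)=\gamma tu+\psi\Big(\gamma\sqrt{(1-t^2)(1-u^2)}\Big)-\psi(\gamma),\qquad \Lambda^+(t,u)=\max_{0\le v\le u}\Lambda(t,v).$$

**Lemma 1.** *Uniformly in $t,u\in(-1,1)$,*
$$p(t|u)\approx w(t)e^{q\Lambda(t,u)},\qquad \partial_uQ(t|u)\approx(1-t^2)\,p(t|u).$$
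*In particular $Q$ increases with $u$. Moreover,*
$$Q(t|u)\lesssim w(t)e^{q\Lambda^+(t,u)}\qquad(t,u\ge0), \tag{3}$$
*and, for all $t$ and for $u>0$ bounded away from zero,*
$$Q(t|u)-Q(t|0)\gtrsim(1-t^2)\,w(t)e^{q\Lambda^+(t,u)}. \tag{4}$$

*Proof.* Let $m_d$ be the moment generating function of one coordinate of a uniform point of $S^{d-1}$, and let $A_d=m_d'/m_d$. Put $z=\kappa\sqrt{(1-t^2)(1-u^2)}$. Integrating over the directions orthogonal to $x$ gives
$$p(t|u)=w(t)e^{\kappa tu}m_{q-1}(z)/m_q(\kappa).$$
By Laplace's method, $d^{-1}\log m_d(d\,\cdot)\to\psi$ locally uniformly. This proves the first estimate.

Given $\langle x,Z\rangle=t$, the orthogonal part of $Z$ has length $\sqrt{1-t^2}$ and a von Mises–Fisher direction with concentration $z$. Rotate $x$ towards $\mu$ at unit speed. Then $u$ changes at rate $\sqrt{1-u^2}$, and $Q$ changes at rate $p(t|u)\sqrt{1-t^2}A_{q-1}(z)$. Hence
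$$\partial_uQ=(1-t^2)\,p(t|u)\,\kappa A_{q-1}(z)/z.$$
The Bessel recurrence $1/A_d(z)=d/z+A_{d+2}(z)$ gives $1/(d+z)\le A_d(z)/z\le1/d$, which proves the second estimate. Integrating it in $u$ yields (3) and (4). For (3) we also use that $p(\cdot|0)$ is even and decreases on $[0,1]$. ∎

Three functions govern the problem:
$$S(t)=\Lambda^+(t,r),\qquad B(t)=\min_{0\le u\le r}\{I(u)+2S(t)-2\Lambda^+(t,u)\},\qquad\Phi(t)=I(t)+2b-2S(t).$$
To interpret them, consider the cap of points whose similarity to $X$ exceeds $t$. The component of $X$ adds a proportion $e^{q(S(t)-b)}$ to its expected content. This addition exceeds the fluctuation due to the other centres when $B(t)>b$. It exceeds the sampling fluctuation when $a>\Phi(t)$.

**Lemma 2.** *Let $\bar t=\frac12\sqrt{1+3r^2}$.*

*(a) $\Lambda$ is smooth on $[-1,1]^2$ and symmetric, and $\Lambda_{tu}>0$ on $[0,1]^2$. On the open square it is strictly concave in each variable, and $\Lambda(t,u)\le I(t)$ with equality exactly when $t=ru$.*

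*(b) $S=\Lambda(\cdot,0)\le0$ on $[-1,0]$, $S=I$ on $[0,r^2]$, and $S=\Lambda(\cdot,r)$ on $[r^2,1]$. On $[0,1]$, $S$ increases strictly from $0$ to $I(r)$. On $[r^2,1)$, $I-S$ increases strictly.*

*(c) $B$ increases strictly from $0$ to $I(r)$ on $[0,\bar t]$ and is constant afterwards. For $0<t<1$ we have $I(rt)<S(t)<B(t)$.*

*(d) $\Phi$ decreases strictly on $[0,t_0]$ and increases strictly on $[t_0,1)$, where $t_0\in(r^2,r)$ solves $4\gamma^2(1-t^2)(r^2-t^2)=t^2$.*

*Proof.* (a) The function $y\mapsto\psi(\gamma\sqrt y)$ is smooth, increasing and concave on $[0,1]$. This gives smoothness and strict concavity. With $\varrho=\sqrt{1+4\gamma^2(1-t^2)(1-u^2)}$, differentiation gives
$$2\Lambda_u-I'(u)=2\gamma t-\frac{u\varrho}{1-u^2},\qquad\Lambda_{tu}=\gamma+\frac{2\gamma^2tu}\varrho .$$
In particular, for $t,u\in[0,1)$,
$$2\Lambda_u-I'(u)\quad\text{has the sign of}\quad 4\gamma^2(1-u^2)(t^2-u^2)-u^2. \tag{5}$$
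An affine change of the variable in the definition of $\psi$ gives
$$\Lambda(t,u)-I(t)=\max_v\Big\{\gamma v+\tfrac12\log\Big(1-v^2-\frac{(t-uv)^2}{1-u^2}\Big)\Big\}-\psi(\gamma).$$
This is at most zero, and zero is attained exactly when $v=r$ and $t=ru$.

(b) By (a), the maximum of $\Lambda(t,\cdot)$ on $[0,r]$ is at $0$ for $t\le0$, and at $\min(r,t/r)$ for $t\ge0$. The strictly concave function $\Lambda(\cdot,r)$ attains its upper bound $I(r)$ at $t=1$. The strictly convex function $I-\Lambda(\cdot,r)$ has its minimum at $r^2$. The claims follow.

(c) By concavity,
$$S(t)-\Lambda^+(t,u)=\int_u^r(\Lambda_u(t,v))_+\,dv. \tag{6}$$
Since $I'$ increases and $\Lambda_u(t,\cdot)$ decreases,
$$B(t)=\int_0^r\min\{I'(v),\,2(\Lambda_u(t,v))_+\}\,dv.$$
As $\Lambda_{tu}>0$, this increases strictly until $2\Lambda_u(t,r)=I'(r)$, and equals $I(r)$ from then on. By (5), that happens at $t=\bar t$.

Next, $I(rt)=\Lambda(t,rt)<S(t)$, because $rt<\min(r,t/r)$. Finally, $B-S$ is the minimum over $u$ of
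$$\{I(u)-\Lambda^+(t,u)\}+\{S(t)-\Lambda^+(t,u)\}.$$
Both terms are nonnegative. The first vanishes only at $u=rt$, where the second is positive.

(d) On $[0,r^2]$ we have $\Phi=2b-I$. On $[r^2,1)$, $\Phi$ is strictly convex and starts with slope $-I'(r^2)$. Its critical point is given by (5) and the symmetry of $\Lambda$. ∎

Define $t_1$ and $t_2$ by
$$B(t_1)=b,\qquad S(t_2)=b.$$
By Lemma 2, $0<t_1<t_2<1$, $t_1<\bar t$ and $I(rt_2)<b$.

**Lemma 3.** *Let $0<\tau<1$ and $I(r\tau)<b$. Outside an event of exponentially small probability, $K^{-1}\sum_{l\ge2}p(t|U_l)\gtrsim w(t)$ uniformly on $[-\tau,\tau]$.*

*Proof.* Cover $[-r\tau,r\tau]$ by $O(q)$ intervals of length $1/q$. The expected number of $U_l$ in each is exponentially large. By Chernoff's bound, each contains at least half of that number, outside an event of exponentially small probability. The interval containing $rt$ then contributes $\gtrsim e^{-qI(rt)}w(t)e^{q\Lambda(t,rt)}=w(t)$. ∎

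## 4 DD-classifier with local depth

We first show that many centres can be moved towards the test point without noticeably changing their joint law.

**Lemma 4** (Lifting the centres). *Let $0<t'<t_1$ and $\delta=(b-B(t'))/4$. There are $u'\in(0,r)$, a number $m$, and variables $U_l'\ge U_l$ for $2\le l\le K$, independent of $(U_1,U^*)$, with the following properties.*

*(a) The laws of $(U_l')_{l\ge2}$ and $(U_l)_{l\ge2}$ are exponentially close in total variation.*

*(b) Outside an event of exponentially small probability, at least $m$ indices satisfy $U_l\le0$ and $U_l'\ge u'$.*

*(c) $m\,e^{q\Lambda^+(t,u')}\gtrsim e^{q(S(t)+\delta)}$ uniformly for $-1\le t\le t'$.*

*Proof.* Let $u'$ attain the minimum defining $B(t')$. The proof of Lemma 2(c) shows that $0<u'<r$. Put $\pi=\mathbb P(U_1\ge u')$ and
$$m=e^{-q\delta}\sqrt{K\pi}\approx\exp\{q[(b-I(u'))/2-\delta]\}.$$
Since $I(u')\le B(t')$, we have $m\gtrsim e^{q\delta}$.

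Independently, replace each nonpositive $U_l$, with probability $4m/K$, by a draw from $w$ conditioned on $[u',1]$. The $\chi^2$-divergence of one $U_l'$ from $w$ is $(2m/K)^2(2+1/\pi)\le8e^{-2q\delta}/K$, which gives (a). Chernoff's bound gives (b).

By (6), $S(t)-\Lambda^+(t,u')$ vanishes for $t\le0$ and is nondecreasing for $t\ge0$. At $t'$ it equals $(b-I(u'))/2-2\delta$. This gives (c). ∎

Put
$$a_{\rm D}=\min_{t_1\le t\le t_2}\Phi(t),\qquad a_{\rm NN}=\Phi(t_2)=I(t_2).$$
By Lemma 2(d), the minimum is attained at the median of $t_0,t_1,t_2$.

**Theorem 1** (Optimality of local depth among monotone rules). *Assume (M) and $b<I(r)$.*

*(i) If $t_1<t<t_2$ and $a>\Phi(t)$, the maximum depth classifier succeeds at any level $\beta\approx e^{-qI(t)}$. For every $a>a_{\rm D}$, it succeeds when $k$ is chosen among the powers of two by minimizing the error on $q$ further labelled observations.*

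*(ii) If $0\le t<t_1$, every DD-classifier at a level $\beta\approx e^{-qI(t)}$ fails, however large $a$ is. This includes the global depth and every fixed level.*

*(iii) The nearest neighbour rule succeeds if $a>a_{\rm NN}$ and fails if $a<a_{\rm NN}$.*

*(iv) If $a<a_{\rm D}$, every monotone profile rule fails. More strongly, there is $c>0$ such that $\max_{\phi\in\mathcal C}|R(\phi)-\frac12|\to0$ in probability, for any nonrandom lists $\mathcal C$ of at most $e^{cq}$ monotone profile rules.*

*Proof.* **Step 1: the sum of the largest similarities.** Let $k/n\approx e^{-qI(t)}$ with $0\le t<t_2$, and write $M=M_k$. Put
$$\nu=k\,e^{q(S(t)-b)}\ll k.$$
Fix a small $\varepsilon>0$. Let $t_-=t-\varepsilon$ if $t>0$, and $t_-=-1$ if $t=0$.

Generate each similarity from a uniform component label and an independent uniform quantile level. By Lemma 1, raising some $U_l$ then raises the entries of that component and leaves the others unchanged. With this coupling, $T^*\ge T^0$ with high probability.

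By Lemma 3, with high probability at least $k$ entries of $T^0$ exceed $t_-$. Hence
$$0\le M(T^*)-M(T^0)\le2N^*, \tag{7}$$
where $N^*$ counts the entries of $T^*$ from component 1 that exceed $t_-$. For $|U^*-r|\le\varepsilon$, (3) shows that the conditional mean of $N^*$ is $\lesssim\nu e^{C\varepsilon q}$.

By Markov's inequality, with high probability fewer than $k/2$ entries of $T^0$ exceed $t+\varepsilon$. Suppose that $T\ge T^0$, and that $J$ entries are at most $t+\varepsilon$ in $T^0$ and at least $t+2\varepsilon$ in $T$. Then
$$M(T)-M(T^0)\ge\varepsilon\min(J,k/2). \tag{8}$$
Indeed, more than $k/2$ of the $k$ largest entries of $T^0$ are at most $t+\varepsilon$. Each raised entry either is one of these or can replace one of them.

**Step 2: proof of (i).** For $T=T^*$, the count $J$ is conditionally binomial. With high probability its mean is
$$\frac nK\{Q(t+2\varepsilon|U^*)-Q(t+\varepsilon|U_1)\}\gtrsim\nu e^{-C\varepsilon q},$$
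by (3), (4) and $\Lambda(t,0)<S(t)$. Also $\nu^2/k\approx e^{q(a-\Phi(t))}\gg1$, so this mean is exponentially large. By (8), with high probability,
$$M(T^*)-M(T^0)\gtrsim\nu e^{-C\varepsilon q}. \tag{9}$$

We compare this gain with the fluctuation of $M(T^0)$. Replace each $U_l$ by $\min(U_l,r)$, and then raise to $t_-$ every entry below $t_-$. Let $\bar M$ be the resulting sum of the $k$ largest entries. Since $b<I(r)$, we have $\bar M=M(T^0)$ with high probability.

Let $N_l$ count the entries of component $l$ above $t_-$. Resampling one label and quantile level lowers $\bar M$ by at most one, and only if that entry exceeds $t_-$. Resampling $U_l$ lowers $\bar M$ by at most $N_l$. The Efron–Stein inequality bounds the variance by the sum of the expected squared decreases (Boucheron et al., 2013, Theorem 3.1). Using (3) and the definition of $B$, we get
$$
\begin{aligned}
\operatorname{Var}\bar M&\le2\sum_l\mathbb EN_l+\frac{n^2}K\,\mathbb E\,Q\big(t_-|\min(U_1,r)\big)^2\\
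&\lesssim e^{C\varepsilon q}\big(k+k^2e^{q(2S(t)-B(t)-b)}\big)
\approx\nu^2e^{C\varepsilon q}\big(e^{q(\Phi(t)-a)}+e^{q(b-B(t))}\big).
\end{aligned}
$$
Both $\Phi(t)-a$ and $b-B(t)$ are negative. For small $\varepsilon$, Chebyshev's inequality and (9) give $M(T^*)>M(\tilde T^0)$ with high probability. So the classifier succeeds.

If $a>a_{\rm D}$, continuity provides such a $t$, and some power of two gives a suitable level. There are $O(q)$ candidates. By Hoeffding's inequality, $q$ further observations estimate all their risks with a uniformly vanishing error.

**Step 3: proof of (ii).** Apply Lemma 4 with $t<t'<t_1$. Let $T'\ge T^0$ be generated from $U_1,U_2',\dots,U_K'$. For $T=T'$, the conditional mean of $J$ is, with high probability, at least
$$\frac{nm}K\{Q(t+2\varepsilon|u')-Q(t+\varepsilon|0)\}\gtrsim\nu e^{q(\delta-C\varepsilon)}.$$
For $t>0$, the subtracted term is negligible because $\Lambda(t,0)<\Lambda^+(t,u')$. For $t=0$, the two survival probabilities tend to $1$ and $0$ once $2\varepsilon<ru'$.

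Take $\varepsilon$ small. If $\nu\le e^{-q\delta/2}$, then $N^*=0$ with high probability. Otherwise the mean of $J$ is exponentially large, and the bound in (8) exceeds the bound in (7) with high probability. In both cases, with high probability,
$$M(T^0)\le M(T^*)\le M(T').$$
The law of $T'$ is within $o(1)$ of that of $T^0$. Hence $\mathbb E\chi(M(T^*))-\mathbb E\chi(M(T^0))\to0$ uniformly over monotone $\chi$ with values in $[0,1]$. Applying this to each argument in (1) proves (ii).

**Step 4: proof of (iii).** If $a<I(t_2)$, use Step 1 with $k=1$ and $I(t)=a$. Then $\nu\ll1$, so (7) gives $M(T^*)=M(T^0)$ with high probability, and the rule fails.

If $a>I(t_2)$, Lemma 2(b) provides $t>\max(t_2,r^2)$ with $I(t)-S(t)=a-b$. As $S(t)>b$, we have $I(t)>a$. So for small $\varepsilon$, with high probability no entry of $\tilde T^0$ exceeds $t-\varepsilon$. By (4), exponentially many entries of $T^*$ do.

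**Step 5: stochastic domination.** Let $a<a_{\rm D}$, and choose $0<t'<t_1$ with $a<\min_{[t',t_2]}\Phi$. We now use a different coupling. The vectors $T^*$ and $T^0$ share their component labels and all entries outside component 1, and are independent inside it. Let $T^\vee$ be their entrywise maximum. We claim that there is $\eta\ll1$ such that
$$\mathbb E\chi(T^\vee)\le\mathbb E\chi(T^0)+\eta\quad\text{for all nondecreasing }\chi:[-1,1]^n\to[0,1]. \tag{10}$$

Condition on $U^*$, the $U_l$ and the $U_l'$. Up to an exponentially small probability, we may assume that $|U^*-r|\le\varepsilon$, that $|U_1|\le\varepsilon$, and that the events in Lemma 4(b) and Lemma 3 (with $\tau=t_2$) hold. The entries of $T^\vee$ are then independent with density
$$K^{-1}\Big\{f+\sum_{l\ge2}p(\cdot|U_l)\Big\},\qquad f\le p(\cdot|U^*)+p(\cdot|U_1)\lesssim w\,e^{q(S+C\varepsilon)}.$$

Let $f_0$ be obtained from $f$ by removing its mass above $t'$ and spreading that mass uniformly over $[-1/q,0]$. Apply (2) with $A=[-t_2,t_2]$. Replacing $f$ by $f_0$ changes the law of the sample by a squared total variation distance
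$$\lesssim\frac n{K^2}\int_{t'}^{t_2}\frac{f^2}w+\frac n{K^2}\Big(\int_{t'}^1f\Big)^2+\frac nK\int_{t_2}^1f\lesssim\exp\Big\{q\Big(a-\min_{[t',t_2]}\Phi+C\varepsilon\Big)\Big\}.$$
This is exponentially small when $\varepsilon$ is small.

Now consider the excess $\int_t^1f_0-Q(t|U_1)$.

- For $t\ge t'$, it is nonpositive.
- For $0\le t<t'$, it is at most $2Q(t|r+\varepsilon)$.
- For $t<0$, it is at most $1-Q(t|U_1)\lesssim e^{C\varepsilon q}(1+t)\,p(t|0)$.

So for every $t<t'$ the excess is $\lesssim(1-t^2)w(t)e^{q(S(t)+C\varepsilon)}$. On the other hand, (4) and Lemma 4 give
$$\sum_{l\ge2}\{Q(t|U_l')-Q(t|U_l)\}\gtrsim(1-t^2)\,w(t)e^{q(S(t)+\delta)},\qquad t\le t'.$$
If $C\varepsilon<\delta$, the mixture containing $f_0$ is therefore stochastically smaller than the mixture generated by $U_1,U_2',\dots,U_K'$. The same order holds between their $n$-fold products. Lemma 4(a) now gives (10).

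**Step 6: proof of (iv).** We use a stability argument in the spirit of Devroye and Wagner (1979). Since $U^*$ is stochastically larger than $U_1$, we have $\mathbb E\chi(T^*)\ge\mathbb E\chi(T^0)$. Hence
$$\mathbb E|\chi(T^*)-\chi(T^0)|\le2\mathbb E\chi(T^\vee)-\mathbb E\chi(T^*)-\mathbb E\chi(T^0)\le2\eta .$$
The same bound holds if $U^*$ is replaced by an independent draw from $w$, which only makes $T^\vee$ stochastically smaller. Thus resampling one centre and its training points changes a monotone rule by at most $2\eta$ in mean absolute value. This is true when $X$ comes from that component, and also when $X$ is an independent uniform point.

Let $\mathcal D$ denote the data and $\sigma$ the uniform law. For each of the $2K$ components $e$, put
$$\Delta_e(\mathcal D)=\int\phi(x;\mathcal D)\,\{\mathrm{vMF}(\mu_e,\kappa)-\sigma\}(dx).$$
Then $R(\phi)-\frac12=(2K)^{-1}\sum_e\pm\Delta_e(\mathcal D)$, with signs given by the classes.

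For $e\ne e'$, let $\mathcal D'$ be the data with both components resampled, while $\Delta_e$ keeps the original $\mu_e$. Resampling first $e$ and then $e'$ gives $\mathbb E|\Delta_e(\mathcal D)-\Delta_e(\mathcal D')|\le8\eta$, and likewise for $e'$. Given $\mathcal D'$, the original centres $\mu_e,\mu_{e'}$ are independent and uniform. So $\Delta_e(\mathcal D')$ and $\Delta_{e'}(\mathcal D')$ are conditionally independent with mean zero. It follows that
$$\mathbb E\big(R(\phi)-\tfrac12\big)^2\le16\eta+\frac1{2K}\ll1,$$
uniformly over monotone rules. Summing over $\mathcal C$ finishes the proof. ∎

Part (iv) permits any data-driven choice from the list. A single monotone rule may also combine many levels, or choose its level from the test point. Below $a_{\rm D}$ none of this helps. When $b>S(t_0)$ we have $a_{\rm D}<a_{\rm NN}$, so an intermediate level needs exponentially fewer observations than the nearest neighbour rule, while the global depth fails altogether.

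The exponents take a simple form at the Bayes threshold. Put
$$e(r)=\frac12\log\frac43+\log\Big(\bar t+\frac12\Big)-\frac{2\bar t-1}{2\bar t+2},\qquad\bar t=\frac{\sqrt{1+3r^2}}2 .$$
As $r$ goes from $0$ to $1$, $e(r)$ increases from $\frac12\log\frac43$ to $\frac12\log3-\frac14$, and the latter is less than $\log1.35$.

**Corollary 1** (Reaching the Bayes threshold). *Under (M), $a_{\rm D}\le b+e(r)$ for all $b<I(r)$. In particular, the data-driven classifier of Theorem 1(i) succeeds whenever $b<I(r)$ and $n\ge1.35^qK$. As $b\uparrow I(r)$,*
$$a_{\rm D}-b\to e(r),\qquad I(t_1)-b\to\tfrac12\log\tfrac43,\qquad a_{\rm NN}\to\infty .$$

*Proof.* Since $1-\bar t^2=\frac34(1-r^2)$, we have $I(\bar t)=I(r)+\frac12\log\frac43$. Also
$$\psi(z)=\frac{\varrho-1}2-\frac12\log\frac{1+\varrho}2,\qquad \varrho=\sqrt{1+4z^2},$$
and in $\Lambda(\bar t,r)$ the relevant value is $\varrho=2\bar t$. Using $\psi(\gamma)=\gamma r-I(r)$ and $\gamma r=(4\bar t^2-1)/(4-4\bar t^2)$, we obtain
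$$I(\bar t)+I(r)-2S(\bar t)=e(r).$$

If $\bar t\le t_2$, then $a_{\rm D}\le\Phi(\bar t)\le b+e(r)$. Otherwise,
$$a_{\rm D}-b\le I(t_2)-S(t_2)\le I(\bar t)-S(\bar t)\le e(r).$$
As $b\uparrow I(r)$, we have $t_2\to1$ and $t_1\to\bar t>r>t_0$. The three limits follow. ∎

Thus $\sqrt3\,e^{-1/4}=1.3489\ldots$ is the best base for the number of observations per component that monotone rules can achieve uniformly in $r$ and $b$. One might expect the right level to be the mass $1/K$ of one component. Near the Bayes threshold that level fails, and it must be reduced by the factor $(3/4)^{q/2}$.

## 5 Classification with all the locality levels

A rule that is not monotone can cancel the effect of the other centres by playing one level against another. Orthogonal polynomials describe how far this can go.

### 5.1 Gegenbauer polynomials

Let $h_j$ be the orthonormal polynomials for $w$, with positive leading coefficients. We use the following standard identities (Szegő, 1975):
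$$uh_j=\omega_{j+1}h_{j+1}+\omega_jh_{j-1},\qquad\omega_j^2=\frac{j(j+q-3)}{(2j+q-2)(2j+q-4)},$$
$$(1-u^2)h_j''=(q-1)uh_j'-j(j+q-2)h_j,\qquad\int(1-u^2)h_i'h_j'\,w=j(j+q-2)\delta_{ij}. \tag{11}$$
The Funk–Hecke formula gives
$$\int h_j(t)p(t|u)\,dt=\lambda_jh_j(u),\qquad\lambda_j=\prod_{i=0}^{j-1}A_{q+2i}(\kappa). \tag{12}$$
For $\theta\ge0$, put $\zeta(\theta)=2\sqrt{\theta(1+\theta)}/(1+2\theta)$ and
$$H(\theta,u)=\int_0^\theta\operatorname{arcosh}\max\Big\{1,\frac{|u|}{\zeta(y)}\Big\}dy,\qquad D(\theta)=\int_0^\theta\operatorname{arsinh}\frac{1+2y}{2\gamma}\,dy .$$

Asymptotics of the following kind are classical (Kabatiansky and Levenshtein, 1978; Kuijlaars and Van Assche, 1999). We prove the uniform version that we need.

**Lemma 5.** *Fix $\varepsilon>0$ and $0<r'<1$. The exponential estimates below are uniform for $j=O(q)$.*

*(a) $\lambda_j\approx e^{-qD(j/q)}$. For all $j$, $\lambda_{j+1}/\lambda_j\le\kappa/(q+2j)$.*

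*(b) For $|u|<1$, $2H(\theta,u)\le I(u)$, with equality exactly when $\zeta(\theta)\ge|u|$.*

*(c) For $\zeta(j/q)+\varepsilon\le u\le1$, $h_j(u)$ is positive and $h_j(u)\approx e^{qH(j/q,u)}$.*

*(d) For $|u|\le r'$, $|h_j(u)|\lesssim e^{qH(j/q,u)}$. On this interval, $h_j^2w\le C(j+q)$ for all $j$.*

*Proof.* (a) By convexity, $A_d(dz)\to\psi'(z)=\exp\{-\operatorname{arsinh}(1/(2z))\}$ locally uniformly. Also $A_d(z)\le z/d$. Insert these in (12).

(b) The substitution $z=\zeta(y)$ gives, for $u>0$,
$$\partial_uH(\infty,u)=\int_0^u\frac{z\,dz}{2(1-z^2)^{3/2}\sqrt{u^2-z^2}}=\frac u{2(1-u^2)}.$$
Hence $2H(\infty,u)=I(u)$.

(c) Write $h_j(u)=\prod_{i\le j}\rho_i/\omega_i$, where $\rho_1=u$ and $\rho_{i+1}=u-\omega_i^2/\rho_i$. The $\omega_i$ increase, and $2\omega_i=\zeta(i/q)(1+O(1/q))$. So the numbers $z_i=\frac12(u+\sqrt{u^2-4\omega_i^2})$ decrease, and $\omega_i^2/z_i^2\le\vartheta$ for a constant $\vartheta<1$. By induction, $\rho_i\ge z_i$ and
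$$0\le\rho_{i+1}-z_i=\frac{\omega_i^2(\rho_i-z_i)}{\rho_iz_i}\le\vartheta(\rho_i-z_i).$$
Summing gives $\sum_{i\le j}(\rho_i-z_i)=O(1)$. Therefore
$$\log h_j(u)=\sum_{i\le j}\operatorname{arcosh}\frac u{2\omega_i}+O(1)=qH(j/q,u)+o(q).$$

(d) On $[-r',r']$, the integral of $h_j^2w$ is at most one. By (11) and $|w'|\le Cqw$, its total variation there is at most $C(j+q)$. This proves the second bound. For the first, use (c) and parity when $|u|\ge\zeta(j/q)+\varepsilon$. Otherwise use the second bound and (b), and then let $\varepsilon\downarrow0$. ∎

The next lemma replaces Lemma 4. It hides the centre of the test point from all polynomials up to a degree proportional to $q$.

**Lemma 6** (Matching moments). *Let $\theta>0$ satisfy $2H(\theta,r)<b$, and put $\mathbf h=(h_1,\dots,h_{\lfloor\theta q\rfloor})$. There is a coupling of $(U_1,\dots,U_K)$ with a vector $(V_1,\dots,V_K)$, distributed as $(U^*,U_2,\dots,U_K)$, such that with high probability*
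$$\Big\|\sum_l\mathbf h(U_l)-\sum_l\mathbf h(V_l)\Big\|\le\frac1n .$$

*Proof.* **Step 1: preliminaries.** By Lemma 5(b), $\zeta(\theta)<r$. Choose $r'\in(r,1)$ with $2H(\theta,r')<b$, and let
$$L=\max_{|u|\le r'}\big(\|\mathbf h\|+\|\mathbf h'\|+\|\mathbf h''\|\big).$$
Lemma 5(d) and Markov's inequality for derivatives of polynomials give $L\lesssim e^{qH(\theta,r')}$. Hence $\eta:=L/\sqrt K\ll1$.

Fix a smooth $\chi$ with values in $[0,1]$, equal to one on $[-r,r]$ and supported in $(-r',r')$. Put $\Gamma=\int\chi\,\mathbf h'\mathbf h'^{\top}w$. By Lemma 5(c), the zeros of these polynomials lie a fixed distance inside $[-r,r]$. So $|h_j'(u)|\le Cq|h_j(u)|$ for $|u|\ge r$. Lemma 5(b) and (c) then give $\int_{|u|\ge r}\|\mathbf h'\|^2w\to0$. By (11), the smallest eigenvalue of $\Gamma$ is at least one for large $q$.

**Step 2: one block of centres.** Take $K'$ independent variables $U_l$ with density $w$, where $K'$ is a fixed fraction of $K$. Given a vector $v$ with $\|v\|\le2L$, put
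$$\alpha=\Gamma^{-1}v/K',\qquad\xi(u)=\chi(u)\,\alpha^\top\mathbf h'(u),\qquad U_l'=U_l+\xi(U_l).$$
Then $\sup(|\xi|+|\xi'|)\le C\eta^2$, so $u\mapsto u+\xi(u)$ is a diffeomorphism of $[-r',r']$. By (11) and the Cauchy–Schwarz inequality, $\int(\xi^2+\xi'^2)w\lesssim\|v\|^2/K^2$.

The squared Hellinger distance between the laws of $U_l$ and $U_l'$ is
$$\int\Big(\sqrt{w(u+\xi)(1+\xi')}-\sqrt{w(u)}\Big)^2du\le C\int(q^2\xi^2+\xi'^2)\,w .$$
The law of the whole block therefore changes by $\lesssim\eta$ in total variation.

The sum $\sum_l\xi(U_l)\mathbf h'(U_l)$ has mean $K'\Gamma\alpha=v$. Its variance and Taylor's formula give
$$\mathbb E\Big\|\sum_l\{\mathbf h(U_l')-\mathbf h(U_l)\}-v\Big\|\le L\Big(K'\!\int\xi^2w\Big)^{1/2}+LK'\!\int\xi^2w\lesssim\eta\|v\| .$$
With high probability, the block thus produces the shift $v$ up to an error of at most $\sqrt\eta\,\|v\|$.

**Step 3: iteration.** Start from $v=\mathbf h(U_1)-\mathbf h(U^*)$, whose norm is at most $2L$ with high probability. Split $U_2,\dots,U_K$ into a fixed number of blocks. Apply Step 2 to each block in turn, with $v$ the error left by the previous blocks, and stop if a step fails. Since $\eta\ll1$, a fixed number of blocks brings the error below $1/n$.

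Given the past, each moved block is within $o(1)$ of an independent sample from $w$. Hence $(U^*,U_2',\dots,U_K')$ is within $o(1)$ of the required law in total variation. Altering it on an event of vanishing probability gives $(V_l)$. ∎

### 5.2 The exact exponent

Put
$$\Psi(\theta)=2b+2D(\theta)-2H(\theta,r).$$
Its derivative increases strictly from $-\infty$ and is positive when $\zeta(\theta)\ge r$. So $\Psi$ has a unique minimizer $\theta_0$, and $\zeta(\theta_0)<r$. By (12) and Parseval's identity, $\sum_j\lambda_j^2h_j(r)^2=\int p(t|r)^2/w(t)\,dt$. Taking exponents with Lemmas 1 and 5 gives
$$\Psi(\theta_0)=\Phi(t_0). \tag{13}$$
Define $\theta_1$ by $2H(\theta_1,r)=b$, and set
$$a_{\rm P}=\begin{cases}a_{\rm NN},&t_2\le t_0,\\[2pt] \Psi(\max\{\theta_0,\theta_1\}),&t_2>t_0.\end{cases}$$

**Theorem 2** (Arbitrary profile rules). *Assume (M) and $b<I(r)$. If $a>a_{\rm P}$, some profile rule succeeds. If $a<a_{\rm P}$, all profile rules fail, uniformly.*

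*Proof.* **Step 1: a successful rule.** Theorem 1(iii) covers $a>a_{\rm NN}$. It remains to treat $t_2>t_0$ and $a_{\rm P}<a\le a_{\rm NN}$. By using a random subsample, we may assume $a<a_{\rm NN}$. Choose $\theta>\theta_1$ with $\zeta(\theta)<r$ and $\Psi(\theta)<a$, and let $j=\lfloor\theta q\rfloor$. Assign $X$ to the class with the larger value of $\sum_ih_j(T_i)$.

By (12), the components other than that of $X$ contribute to each sum a term of mean zero and variance at most $n+n^2\lambda_j^2/K$.

Since $a<I(t_2)$, with high probability the component of $X$ has no entry outside $[-t_2,t_2]$. On this interval $p(t|U^*)\lesssim Kw(t)$. Its contribution from the interval therefore has conditional variance $\lesssim n$, and conditional mean
$$\frac nK\lambda_jh_j(U^*)-\frac nK\int_{|t|>t_2}h_j(t)p(t|U^*)\,dt .$$
With high probability the first term is $\approx ne^{-q\Psi(\theta)/2}$. By the Cauchy–Schwarz inequality and $t_2>t_0$, the second is $\lesssim ne^{-q\Phi(t_2)/2}$ in absolute value. It is negligible because $\Psi(\theta)<a<\Phi(t_2)$.

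The squared mean is $\gg n$, since $a>\Psi(\theta)$. It is also $\gg n^2\lambda_j^2/K$, since $2H(\theta,r)>b$. Chebyshev's inequality shows that the rule succeeds.

**Step 2: sampling noise.** By (1), it suffices for the converse to show that the total variation distance between the laws of $T^*$ and $T^0$ tends to zero. Condition on $U^*$ and all the $U_l$, so that the two mixtures differ only in their first component. Apply (2) with $A=[-t_2,t_2]$. By Lemmas 1 and 3, with high probability the squared distance is
$$\lesssim\exp\Big\{q\Big(a-\min_{[0,t_2]}\Phi\Big)\Big\}. \tag{14}$$
This proves the converse when $t_2\le t_0$. By (13), it also does so when $t_2>t_0$ and $\theta_1\le\theta_0$.

**Step 3: noise from the centres.** Suppose that $t_2>t_0$ and $\theta_1>\theta_0$, so that $a_{\rm P}=b+2D(\theta_1)$. Given $a<a_{\rm P}$, choose $\theta\in(\theta_0,\theta_1)$ with $a<b+2D(\theta)$. Take the coupling of Lemma 6, and let $g$ and $g^*$ be the mixture densities generated by $(U_l)$ and $(V_l)$. As in moment comparison for Gaussian mixtures (Wu and Yang, 2020), we expand
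$$\int\frac{(g-g^*)^2}w=\frac1{K^2}\sum_{j\ge1}\lambda_j^2\Big(\sum_l\{h_j(U_l)-h_j(V_l)\}\Big)^2 .$$

With high probability the terms with $j\le\theta q$ contribute at most $n^{-2}$. For the others, split the inner sum into $\sum_lh_j(U_l)$, $\sum_{l\ge2}h_j(V_l)$ and $h_j(V_1)$. The first two have second moment at most $K$. Since $\Psi$ increases beyond $\theta$, Lemma 5 bounds these terms, with high probability, by
$$\lesssim\frac1K\sum_{j>\theta q}\lambda_j^2+\frac1{K^2}\sum_{j>\theta q}\lambda_j^2h_j(V_1)^2\lesssim e^{-q(b+2D(\theta))}+e^{-q\Psi(\theta)}\ll\frac1n .$$
The last step uses $\Psi(\theta)>b+2D(\theta)$.

Choose $\tau\in(t_2,1)$ with $I(r\tau)<b$, and put $a_\tau=b+I(\tau)-S(\tau)$. By Lemma 2(b), $a_{\rm NN}<a_\tau<I(\tau)$. With high probability, $g\gtrsim w$ on $[-\tau,\tau]$, and both mixtures have mass $\lesssim e^{-qa_\tau}$ outside this interval. By (2), all profile rules fail whenever $a<\min(a_{\rm P},a_\tau)$.

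The nearest neighbour rule succeeds for every $a>a_{\rm NN}$, so this minimum cannot exceed $a_{\rm NN}$. Since $a_\tau>a_{\rm NN}$, the minimum equals $a_{\rm P}$. ∎

**Corollary 2** (The price of a single level). *If $b\le B(t_0)$, then $a_{\rm P}=a_{\rm D}$, so local depth at one level has the optimal exponent among all profile rules. On the other hand, $\lim_{b\uparrow I(r)}(a_{\rm P}-b)\le r/4$.*

*Proof.* If $b\le B(t_0)$, then $t_1\le t_0$ and $a_{\rm D}=\min_{[0,t_2]}\Phi$. Combine (14) with Theorems 1(i) and 2.

As $b\uparrow I(r)$, $\theta_1$ tends to the solution $\theta_r$ of $\zeta(\theta)=r$. Hence $a_{\rm P}-b\to2D(\theta_r)\le\theta_r(1+\theta_r)/\gamma=r/4$. ∎

In the nonempty range $S(t_0)<b\le B(t_0)$, local depth is both optimal among all profile rules and strictly better than the nearest neighbour rule. Near the Bayes threshold, with $r\le1/2$ for instance, we have $r/4<e(r)$. There monotonicity has an exponential cost.

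## 6 Conclusion

For random von Mises–Fisher mixtures under (M), we have found the exact sample-size exponent of the LCDD classifier and the largest level at which it can work. The classifier succeeds all the way to the Bayes threshold with $1.35^q$ observations per component, and no monotone profile rule has a smaller exponent. We have also found exactly how much is gained by an arbitrary combination of levels.

The lower bounds concern rules based on the distances from the test point. Data-driven tuning is covered only through the lists in Theorem 1(iv). Methods that fit the centres can do better: nearest-prototype rules with $2K$ prototypes have VC dimension $O(Kq\log K)$ (Goldberg and Jerrum, 1995), so empirical risk minimization over them succeeds for every $a>b$, if computation is disregarded. We have not treated the critical values of $a$ themselves, subexponential $K$, unequal weights, or Watson components.

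## References

Biroli, G. and Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. *Adv. Neural Inf. Process. Syst.* 27.

Chazal, F., Cohen-Steiner, D. and Mérigot, Q. (2011). Geometric inference for probability measures. *Found. Comput. Math.* 11, 733–751.

Chen, G. H., Nikolov, S. and Shah, D. (2013). A latent source model for nonparametric time series classification. *Adv. Neural Inf. Process. Syst.* 26.

Chen, G. H. and Shah, D. (2018). Explaining the success of nearest neighbor methods in prediction. *Found. Trends Mach. Learn.* 10, 337–588.

Devroye, L. and Wagner, T. (1979). Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Trans. Inform. Theory* 25, 202–207.

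Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Gismondi, G., Rivieccio, R. and Pandolfo, G. (2026). Local depth-based classification of directional data. arXiv:2602.19648.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 131–148.

Hall, P., Park, B. U. and Samworth, R. J. (2008). Choice of neighbor order in nearest-neighbor classification. *Ann. Statist.* 36, 2135–2152.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Kabatiansky, G. A. and Levenshtein, V. I. (1978). On bounds for packings on a sphere and in space. *Probl. Inf. Transm.* 14, 1–17.

Kuijlaars, A. B. J. and Van Assche, W. (1999). The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. *J. Approx. Theory* 99, 167–197.

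Li, J., Cuesta-Albertos, J. A. and Liu, R. Y. (2012). DD-classifier: nonparametric classification procedure based on DD-plot. *J. Amer. Statist. Assoc.* 107, 737–753.

Mardia, K. V. and Jupp, P. E. (2000). *Directional Statistics*. Wiley.

Paindaveine, D. and Van Bever, G. (2013). From depth to local depth: a focus on centrality. *J. Amer. Statist. Assoc.* 108, 1105–1119.

Pandolfo, G., Paindaveine, D. and Porzio, G. C. (2018). Distance-based depths for directional data. *Canad. J. Statist.* 46, 593–609.

Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40, 2733–2763.

Shannon, C. E. (1959). Probability of error for optimal codes in a Gaussian channel. *Bell Syst. Tech. J.* 38, 611–656.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. American Mathematical Society.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

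Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 163–179.
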